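# HOW FAST DOES SINGLE-RUN OPTIMIZATION FORGET ITS STARTING POINT? EXACT RATES FOR A SIMPLE QUEUE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Perturbation analysis can be combined with stochastic approximation to optimize a queue within one simulation run. L'Ecuyer, Giroux and Glynn noticed that two such runs, started at different parameter values but fed the same random numbers, are almost indistinguishable. We determine how fast they approach each other. The model is an M/G/1 queue with a light-tailed service density that is bounded, continuous and positive. The mean service time is optimized over an interval of stable values containing the optimum in its interior, with a fixed number of customers per iteration and step sizes $g/n$. Let $H$ be the second derivative of the objective at the optimum, and $h<H$ that of its deterministic convex part. Unless the runs merge exactly, their distance after $n$ customers is almost surely $n^{-\mathrm{median}(gh,\,1,\,gH)+o(1)}$. The exponent thus equals 1 on a whole interval of gains. Inside that interval, $n$ times the distance has an explicit limit law. At its two ends, it behaves in distribution like $(\ln n)^{\pm U+o(1)}$, with $U$ uniform on $(0,1)$.

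**Keywords:** simulation, stochastic approximation, perturbation analysis, common random numbers.

## 1. Introduction

In a single-run optimization, a system is simulated once, and its parameter is adjusted along the way with gradient estimates taken from the same sample path. Suri and Leung [13] tried this on an M/M/1 queue, using infinitesimal perturbation analysis (PA). L'Ecuyer, Giroux and Glynn [10] proved that the method finds the optimum even with a fixed number of customers per iteration. They also remarked [10, section 4.3] that, under common random numbers, the path of the parameter hardly depends on its starting value. We ask how fast two such paths come together.

There are two plausible answers. The objective is the mean system time plus a deterministic cost. Let $H$ be its second derivative at the optimum, and let the step sizes be $g/n$. Linearizing the mean dynamics predicts a gap of order $n^{-gH}$. But the PA estimate of the derivative of the system time is a step function of the parameter: it changes only when two busy periods coalesce. Differentiating the algorithm along a sample path therefore predicts $n^{-gh}$, where $h$ is the second derivative of the deterministic cost alone.

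In this paper, we show that for the M/G/1 model of section 2, and for runs that do not merge exactly, the first prediction holds when $gH<1$ and the second when $gh>1$. When $gh<1<gH$, both fail and the gap is of order $1/n$. A coalescence that occurs in only one run moves the gap by an amount of order $1/n$. Such events shrink a larger gap, but they overshoot a smaller one. We obtain a limit theorem for the gap at every $g>0$, including the two critical values.

Earlier analyses of this algorithm and its variants concern one run at a time. They give convergence [6, 11], central limit theorems [15], and mean square error bounds [5, 12], the best being $O(1/n)$. Applied to each of two runs, they bound the gap only at the scale $n^{-1/2}$. The usual results on forgetting initial conditions [2] assume that the gradient estimate is Lipschitz in mean square, and so does the nonsmooth theory of [18]. PA violates this assumption. For nonsmooth convex losses, [3] gives worst-case bounds on the distance between two runs. In neural networks, [19] studies a related effect: rare disagreements between gates can make the mean dynamics a poor predictor. We know of no earlier result giving the exponent or the limit laws obtained here.

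Several ingredients are borrowed. That the second derivative of the system time comes from coalescing busy periods underlies the estimators of Zazanis and Suri [17]. Our limit process is built on a reflected random walk, whose invariant measures are known in general [4, 16]. The uniform exponent comes from a renewal theorem of Erickson [7], and has an analogue for branching processes [8].

In section 2, we describe the algorithm and state the results. Section 3 estimates the change in the gap over one regenerative block, and section 4 derives the rates. In section 5, we return to the example of [10]. The conclusion mentions some open questions, and the appendix analyzes the limit process.

## 2. Two runs with common random numbers

### 2.1. The model and the algorithm

Fix an integer $T\ge1$ and a gain $g>0$. Customers are numbered $n_0,n_0+1,\dots$, where $n_0\ge0$ is a multiple of $T$, and the first one finds the system empty. The time $A_n$ between arrivals $n$ and $n+1$ is exponential with mean 1. The service time of customer $n$ is $\theta_n\xi_n$, with $\theta_n\in[a,b]$. The $\xi_n$ are distributed as a positive variable $\xi$, and all these inputs are independent. The objective is
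$$\alpha(\theta)=w(\theta)+c(\theta),\qquad w(\theta)=\theta+\frac{\theta^2E\xi^2}{2(1-\theta)},$$
where $w$ is the steady-state mean system time. We assume throughout:

**A1.** $E\xi=1$, $\xi$ has a finite exponential moment, and its density is bounded, continuous and positive on $(0,\infty)$.

**A2.** $0<a<b<1$, the cost $c$ is convex and three times continuously differentiable on $[a,b]$, and $\alpha'(\theta^*)=0$ for some $\theta^*\in(a,b)$.

Note that $\alpha''\ge w''(\theta)=E\xi^2/(1-\theta)^3\ge1$. Put
$$h=c''(\theta^*),\qquad H=\alpha''(\theta^*),\qquad \beta=1-gh .$$

Let $V_n$ be the system time of customer $n$, and $\nu_n$ the age of the busy period at its departure:
$$V_n=(V_{n-1}-A_{n-1})^++\theta_n\xi_n,\quad I_n=1\{V_n>A_n\},\quad \nu_n=I_{n-1}\nu_{n-1}+\theta_n\xi_n. \tag{1}$$
The PA estimate is $Y_n=\nu_n/\theta_n+c'(\theta_n)$. When $n>n_0$ is a multiple of $T$, set
$$\theta_n=\Pi\Big(\theta_{n-1}-\frac gn\sum_{j=n-T}^{n-1}Y_j\Big), \tag{2}$$
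where $\Pi$ is the projection on $[a,b]$. Otherwise $\theta_n=\theta_{n-1}$. For $n_0=0$, this is the PA algorithm of [10], with step size $g/i$ at the $i$-th iteration. A positive $n_0$ only shifts the step sizes.

A second run, marked by tildes, uses the same inputs and another starting value. The *gap* is $\Delta_n=\theta_n-\tilde\theta_n$. The runs *disagree* at customer $n$ if $I_n\ne\tilde I_n$. They *merge* if $\Delta_n=0$ for all large $n$, which can happen when both are projected on the same endpoint. Let $\Omega_0$ be the event that they do not merge.

### 2.2. About the gap

With the parameter fixed at $x$, let $N$ be the number of customers in a busy period, and $B$ the sum of their $\xi$'s. Both have exponential moments, uniformly in $x\le b$, and
$$EN=EB=1/(1-x),\qquad EB^2=E\xi^2/(1-x)^3.$$
Let $\hat B$ be independent of $N$, with the size-biased law $yP(B\in dy)/EB$. Unless stated otherwise, $x=\theta^*$. Put
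$$J=N\hat B,\qquad\text{so that}\qquad EJ=w''(\theta^*)=H-h .$$

If $gh<1<gH$, then $0<\beta<gEJ$, so the equation $1-Ee^{-\eta gJ}=\beta\eta$ has a unique root $\eta>0$. Define
$$m(y)=\int_0^\infty P(gJ>t)\,\frac{e^{-\eta|y-t|}-e^{-\eta(y+t)}}{2\eta}\,dt,\qquad y>0. \tag{3}$$

**Theorem 1.** *Assume A1, A2 and $P(\Omega_0)>0$. Conditionally on $\Omega_0$,*
$$\lim_{n\to\infty}\frac{\ln|\Delta_n|}{\ln n}=-\,\mathrm{median}(gh,\,1,\,gH)\quad\text{almost surely},$$
*and the following hold.*

*(a) If $gH<1$, then $n^{gH}\Delta_n$ converges almost surely to a finite nonzero limit.*

*(b) If $gH=1$, then $\ln(n|\Delta_n|)/\ln\ln n$ converges in distribution to the uniform law on $(0,1)$.*

*(c) If $gh<1<gH$, then $n|\Delta_n|$ converges in distribution to the law with density proportional to $m(y)/y$.*

*(d) If $gh=1$, then $\ln(n|\Delta_n|)/\ln\ln n$ converges in distribution to the uniform law on $(-1,0)$.*

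*(e) If $gh>1$, then $n^{gh}\Delta_n$ converges almost surely to a finite nonzero limit.*

*On $\Omega_0$, the number of disagreements is almost surely finite in case (e), and almost surely infinite in the other cases.*

Merging is unlikely when the first steps are small.

**Theorem 2.** *Under A1 and A2, for fixed distinct starting values in $(a,b)$, $P(\Omega_0)\to1$ as $n_0\to\infty$.*

The following picture guides the proof. On the time scale $\ln n$, the scaled gap $n|\Delta_n|$ behaves like a Markov process $\zeta$ with generator
$$\mathcal Lf(y)=\beta yf'(y)+y\,E\big[f(|y-gJ|)-f(y)\big]. \tag{4}$$
At a large level $y$, jumps are frequent and the mean drift is close to $(1-gH)y$. At a small level, jumps are rare and the process grows at rate $1-gh$. It is confined when the first rate is negative and the second positive.

## 3. Ways of estimating the gap over one block

Below, $K$ and $\kappa$ denote positive deterministic constants that may change from line to line. They may depend on the order $p$ of a moment. The constants in $O(\cdot)$ are deterministic too, and $\tilde O(u)$ means $O(u(\ln n)^K)$. Put $\delta=\min(g,1)/4$.

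### 3.1. Regenerative blocks

The queue *frozen at $x$* is (1) with $\theta_n\equiv x$. For any queue, let $D_j=I_{j-1}D_{j-1}+\xi_j$.

Let $\tau_0=n_0$, and let $\tau_{k+1}$ be the first multiple of $T$ after $\tau_k$ whose customer finds the queue frozen at $b$ empty. *Block* $k$ consists of customers $\tau_k,\dots,\tau_{k+1}-1$. The inputs of different blocks are i.i.d. By monotonicity of (1), customer $\tau_k$ finds every queue with parameters in $[a,b]$ empty. Hence
$$\Omega_0=\{\Delta_{\tau_k}\ne0\text{ for all }k\}.$$
Write $E_k$ and $P_k$ for conditioning on the history $\mathcal F_k$ before block $k$.

When a single block is discussed, we write $n=\tau_k\ge1$, $n^+=\tau_{k+1}$, $L=n^+-n$ and $\Delta=\Delta_n$. Let
$$\mu=EL,\qquad M_j=\sum_{i=n}^j(1+\xi_i),\qquad M=M_{n^+-1}.$$
Any $T$ consecutive one-customer busy periods end a block, so the number of busy periods in a block has a geometric tail. Thus $M$ has an exponential moment. A block is *short* if $M\le(\ln n)^2$, and *long* otherwise. The probability of a long block is smaller than any power of $1/n$.

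Since $|Y_j|\le KM_j$,
$$|\theta_j-\theta_n|\le KM_{j-1}^2/n,\qquad n<j\le n^+. \tag{5}$$

Let $\mathcal G_j$ be generated by $\xi_j$ and the inputs with index less than $j$. On $\{j<n^+\}$, the queue frozen at $b$ has $V_j\le M_j$. A light-tailed random walk with negative drift descends a distance $v$ in a number of steps that is $O(1+v)$ in every $L^p$. Hence $E[M^p\mid\mathcal G_j,A_j]\le KM_j^p$ on that event.

Now take two queues with $\mathcal G_j$-measurable parameters $x_j,\tilde x_j\in[a,b]$. They disagree at $j$ only if $A_j$ falls between their system times. These differ by at most $M\max_i|x_i-\tilde x_i|$, and $A_j$ is independent of $\mathcal G_j$ with density at most 1. Summing over $j$ gives, for $p\ge0$,
$$E_k[M^p;\ \text{they disagree in the block}]\le K\,E_k\big[M^{p+2}\max_i|x_i-\tilde x_i|\big]. \tag{6}$$

Let $S(x)$ be the sum of $D_j+c'(x)$ over the block, for the queue frozen at $x$. In that queue, $\sum V_j$ has mean $\mu w(x)$, and it is convex in $x$ with derivative $\sum D_j\le M^2$. So $E_kS(x)=\mu\alpha'(x)$, which is the consistency of PA [14].

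If a run never disagrees with the queue frozen at $\theta_n$ during the block, then (5) gives $|\sum Y_j-S(\theta_n)|\le KM^4/n$. In all cases, this difference is at most $KM^2$. Applying (6) here, and likewise to two frozen queues, we get for $p\ge1$
$$E_k\Big|\sum_{j=n}^{n^+-1}Y_j-S(\theta_n)\Big|^p\le \frac Kn,\qquad E_k|S(x)-S(\tilde x)|^p\le K|x-\tilde x|. \tag{7}$$

Call block $k$ *regular* if $k$ exceeds a large fixed constant, $|\tau_k-\mu k|\le k^{2/3}$, and both $\theta_n$ and $\tilde\theta_n$ are within $n^{-\delta}$ of $\theta^*$. This event belongs to $\mathcal F_k$.

**Lemma 1.** *Almost surely, all but finitely many blocks are regular and short.*

PROOF. Let $u(x)$ be the squared distance from $x$ to a closed subinterval of $[a,b]$ that contains $\theta^*$. Then $u(\Pi x)\le u(x)$, $u'$ is Lipschitz, and $u'\alpha'\ge2u$ on $[a,b]$. Expanding $u$ at each update and using (5),
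$$u(\theta_{n^+})\le u(\theta_n)-\frac gn\,u'(\theta_n)\sum_jY_j+\frac{KM^5}{n^2}.$$
By (7),
$$E_ku(\theta_{n^+})\le(1-2g\mu/n)\,u(\theta_n)+K/n^2. \tag{8}$$

Take $u(x)=(x-\theta^*)^2$. We have $(n^+)^{3\delta}\le n^{3\delta}(1+3\delta L/n)$ and $E_k[Lu(\theta_{n^+})]\le\mu u(\theta_n)+K/n$. Since $3\delta<2g$,
$$E_k[(n^+)^{3\delta}u(\theta_{n^+})]\le n^{3\delta}u(\theta_n)+Kn^{3\delta-2}.$$
The last term is summable over the blocks. By supermartingale convergence, $\tau_k^{3\delta}u(\theta_{\tau_k})$ is almost surely bounded, and the same holds for the second run. The other requirements follow from the law of the iterated logarithm for $\tau_k$ and the Borel–Cantelli lemma. ∎

### 3.2. Moments of the increment

Put $Z_k=k\Delta_{\tau_k}$ and $X_k=\tau_k|\Delta_{\tau_k}|$. On regular blocks, $X_k=\mu|Z_k|(1+O(k^{-1/3}))$.

**Lemma 2.** *On a regular block, there is an $\mathcal F_k$-measurable $\rho_k=1-gH+O(k^{-\delta})$ such that, for $p\ge1$,*
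$$E_k[Z_{k+1}-Z_k]=\frac{\rho_kZ_k+O(1)}k,\qquad E_k|Z_{k+1}-Z_k|^p\le K\,\frac{1+|Z_k|}k .$$

PROOF. The projection does not act if the block is short. Hence, by (5) and (7),
$$\Delta_{n^+}-\Delta=-\frac gn\big(S(\theta_n)-S(\tilde\theta_n)\big)+\epsilon_k,\qquad E_k|\epsilon_k|^p\le Kn^{-p-1}.$$
The difference $S(\theta_n)-S(\tilde\theta_n)$ has conditional mean $\mu(H+O(n^{-\delta}))\Delta$. Its $p$-th absolute moment is at most $K|\Delta|$. Substitute these estimates into $Z_{k+1}-Z_k=\Delta+(k+1)(\Delta_{n^+}-\Delta)$. ∎

### 3.3. The effect of a disagreement

A block is *discordant* if the two runs disagree in it, and *quiet* otherwise. Fix a compact interval $[a',b']\subset(a,b)$ containing $\theta^*$. In this subsection, $n$ is large, $\Delta\ne0$, and both $\theta_n$ and $\tilde\theta_n$ lie within $n^{-\delta}$ of an $\mathcal F_k$-measurable point $x\in[a',b']$. The pair $(N,\hat B)$ is taken at $x$. On a regular block, we use $x=\theta^*$.

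**Lemma 3.** *(i) In a short quiet block, $\Delta_j=\Delta(1+\tilde O(1/n))$ for $n\le j\le n^+$, and*
$$\Delta_{n^+}=\Delta\big(1-gc''(x)L/n+\tilde O(n^{-1-\delta})\big).$$

*(ii) There is a pair $(N^*,B^*)$, defined on discordant blocks, such that uniformly over Borel sets $F$,*
$$P_k(\text{discordant},\,(N^*,B^*)\in F)=\mu|\Delta|\big(P((N,\hat B)\in F)+\tilde O(n^{-\delta})\big)+O(n^{-3}).$$

*(iii) Outside an exceptional event of $P_k$-probability $\tilde O(|\Delta|n^{-\delta})+O(n^{-3})$, a discordant block satisfies*
$$n\Delta_i=n\Delta-\mathrm{sgn}(\Delta)\,g\,d_iB^*+\tilde O(n^{-\delta}),\qquad n\le i\le n^+,$$
*for integers $0\le d_i\le N^*$ with $d_{n^+}=N^*$.*

PROOF. (i) Suppose that $M_{j-1}\le(\ln n)^2$ and that there is no disagreement in the block before $j$. Then the projection has not acted, and the runs have had the same busy periods. Let $\varepsilon=\max_{n\le i\le j}|\Delta_i-\Delta|$. For $i<j$, summing over the customers $l\le i$ in the busy period of $i$,
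$$Y_i-\tilde Y_i=c'(\theta_i)-c'(\tilde\theta_i)+\sum_l\xi_l\Big(\frac{\Delta_l-\Delta_i}{\theta_i}-\frac{(\tilde\theta_l-\tilde\theta_i)\Delta_i}{\theta_i\tilde\theta_i}\Big).$$
By (5), this equals $c''(x)\Delta+\tilde O(\varepsilon+n^{-\delta}|\Delta|)$. So (2) gives $\varepsilon=\tilde O((|\Delta|+\varepsilon)/n)$, and therefore $\varepsilon=\tilde O(|\Delta|/n)$. Taking $j=n^+$ and summing the updates proves (i).

(ii) If the first disagreement occurs at $j$, let $B^*=D_j$, which is common to both runs. Restart the queue frozen at $x$, empty, at customer $j+1$, and let $N^*$ be the number served in its first busy period. Given $\mathcal G_j$ and $A_j$, $N^*$ is distributed as $N$. This busy period lies within the block, because the queue frozen at $b$ dominates the restarted queue and has $I_j=1$.

Let $\mathcal E_j\in\mathcal G_j$ be the event that $j<n^+$, $M_j\le(\ln n)^2$, and there is no earlier disagreement in the block. On $\mathcal E_j$, the proof of (i) gives
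$$V_j-\tilde V_j=\sum_l\Delta_l\xi_l=\Delta D_j(1+\tilde O(1/n)).$$
Mark by a superscript $x$ the quantities of the queue frozen at $x$. The conditional probability of a disagreement at $j$ is then
$$|e^{-V_j}-e^{-\tilde V_j}|=|\Delta|D_j\,e^{-V_j^x}(1+\tilde O(n^{-\delta})).$$
With $\psi(y)=P((N,y)\in F)$, the probability in (ii) is therefore
$$|\Delta|\,E_k\sum_j1_{\mathcal E_j}D_j\psi(D_j)e^{-V^x_j}+\tilde O(|\Delta|n^{-\delta})+O(n^{-3}).$$

By (6), with probability $1-O(n^{-\delta})$ the block is short and both runs agree with the frozen queue. So, with an error $\tilde O(n^{-\delta})$, we may replace $D_j$ by $D^x_j$ and $\mathcal E_j$ by $\{j<n^+\}$ in the expectation. Now $e^{-V_j^x}=P(I^x_j=0\mid\mathcal G_j)$. The expectation thus becomes the mean sum of $B\psi(B)$ over the frozen queue's busy periods in the block. By the renewal-reward theorem, this equals
$$\mu\, E[B\psi(B)]/EN=\mu\, E\psi(\hat B)=\mu\, P((N,\hat B)\in F).$$

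(iii) In a short block, the system times of both runs after $j$ are within $\tilde O(n^{-\delta})$ of those of the restarted queue. Call the block exceptional if it is long, or if one of the next $(\ln n)^2$ variables $A_i$ lies within that distance of the restarted queue's $V_i$. Given $\mathcal G_j$ and $A_j$, the latter event has probability $\tilde O(n^{-\delta})$. With (ii), this gives the stated bound.

Otherwise, both runs have the indicators $I_i$ of the restarted queue for $j<i<n^+$. At $j$, it is the run with the larger parameter that has $I_j=1$. So $D_i-\tilde D_i$ equals $\mathrm{sgn}(\Delta)B^*$ for $j<i\le j+N^*$, and vanishes elsewhere in the block. Since $Y_i-\tilde Y_i=D_i-\tilde D_i+\tilde O(n^{-\delta})$, the claim follows from (2). Here $d_i$ counts those of the $N^*$ customers already used in an update. ∎

By (i), a regular short quiet block has
$$\ln(\Delta_{n^+}/\Delta)=-gh\ln(n^+/n)+\tilde O(n^{-1-\delta}).$$
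If blocks $l,\dots,k-1$ are all of this kind, the gap keeps its sign and
$$X_k=X_l\,(k/l)^\beta\,\big(1+O(l^{-\delta/2})\big). \tag{9}$$

We also need to know that a disagreement rarely cancels the gap.

**Lemma 4.** *For $y\ge0$ and $0<r\le2$,*
$$(1+y)\,P\Big(\min_{1\le d\le N}|y-gd\hat B|\le r\Big)\le Kr^{2/3}. \tag{10}$$
*For $n^{-\delta/2}\le r\le1$,*
$$P_k(\text{discordant},\ n|\Delta_{n^+}|\le r)\le Kr^{2/3}/n. \tag{11}$$
*If also $X_k\ge2r$, then (11) holds with $\min_{n\le i\le n^+}|\Delta_i|$ in place of $|\Delta_{n^+}|$.*

PROOF. A sum of $i$ copies of $\xi$ has a density bounded uniformly in $i$. So for an interval $\Gamma$ of length $\varepsilon$,
$$P(B\in\Gamma)\le\sum_i\min(K\varepsilon,P(N=i))\le K\varepsilon^{3/4}.$$
By Hölder's inequality, $E[1+\hat B;\hat B\in\Gamma]\le K\varepsilon^{2/3}$. The event $|y-gd\hat B|\le r$ confines $\hat B$ to an interval of length at most $2r/g$, and on it $1+y\le Kd(1+\hat B)$. Summing over $d$ with weights $P(N\ge d)$ gives (10).

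If $X_k>n^{\delta/2}$, then by (5) the other two events require a long block. Otherwise, by Lemma 3(iii), they require an exceptional block or $\min_{1\le d\le N^*}|X_k-gdB^*|\le2r$. By Lemma 3(ii) and (10), the total probability is at most $(Kr^{2/3}+\tilde O(n^{-\delta/2}))/n\le Kr^{2/3}/n$. ∎

## 4. Proving the convergence rates

We use Lévy's form of the Borel–Cantelli lemma: almost surely, events $C_k\in\mathcal F_{k+1}$ occur infinitely often if and only if $\sum_kP_k(C_k)=\infty$.

### 4.1. Upper and lower bounds

**Lemma 5.** *If $gH\ge1$, then $X_k\le k^{o(1)}$ almost surely, and $P(\max_{k\le n}|Z_k|>(\ln n)^2)\to0$. If $gH>1$, then $\liminf X_k<\infty$ almost surely.*

PROOF. For even $p$, Lemma 2 and the binomial formula give, on regular blocks,
$$E_kZ_{k+1}^p\le(1+p\rho_k/k)Z_k^p+K(1+|Z_k|^{p-1})/k. \tag{12}$$
By Lemma 1, it suffices to fix $l$ and prove the claims on the event that all blocks from $l$ on are regular. Let $z_k=E[Z_k^p;\text{ blocks }l,\dots,k-1\text{ are regular}]$. For each $\varepsilon>0$ and large $k$,
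$$z_{k+1}\le\big(1+p(1-gH+\varepsilon)/k\big)z_k+K_\varepsilon/k .$$
If $gH>1$, then $z_k$ is bounded, and Fatou's lemma gives the last claim. If $gH\ge1$, then $z_k=O(k^{p\varepsilon})$. With $p>1/\varepsilon$, the Borel–Cantelli lemma gives $|Z_k|\le k^{2\varepsilon}$ eventually.

Finally, take $p=2$ in (12), where $\rho_k\le Kk^{-\delta}$. Stop at $k=n$, at the first irregular block from $l$ on, or when $|Z_k|>(\ln n)^2$, whichever comes first. The stopped variable has second moment $O((\ln n)^3)$, and Markov's inequality applies. ∎

**Lemma 6.** *If $gh\le1$, then almost surely on $\Omega_0$, there are infinitely many discordant blocks and $n|\Delta_n|\ge(\ln n)^{-3}$ for all large $n$.*

PROOF. Here $\beta\ge0$. If there were finitely many discordant blocks, (9) would give $\liminf X_k>0$. Then $\sum P_k(\text{discordant})=\infty$ by Lemma 3(ii), a contradiction.

The bound (11) is summable for $r=(\ln n)^{-2}$. So every late discordant block ends with $X_{k+1}>(\ln\tau_k)^{-2}$. By (9), $X_k\ge(\ln\tau_k)^{-2}/2$ for all large $k$. For indices inside a quiet block, use Lemma 3(i). Inside a discordant block, use the last part of Lemma 4 with $r=(\ln n)^{-2}/4$. ∎

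Together with (5), these two lemmas prove that the almost sure exponent is 1 when $gh\le1\le gH$. For the other gains, the exponent follows from parts (a) and (e).

### 4.2. Large gains

PROOF OF THEOREM 1(e). Here $\beta<0$. Fix $l_0$, and let $G$ be the event that all blocks from $l_0$ on are regular and short, and that infinitely many are discordant.

Fix $y>0$ and suppose that $X_l\le y$, with $l\ge l_0$. If block $k$ is regular and blocks $l,\dots,k-1$ are regular, short and quiet, then (9) and Lemma 3(ii) give
$$P_k(\text{discordant})\le p_k:=Ky\,(k/l)^\beta/k+Kk^{-3}.$$
Hence $P_l(G)\le1-\prod_{k\ge l}(1-p_k)$ for large $l$. We have $\sum_{k\ge l}p_k\le K(1+y)$, and $\max_{k\ge l} p_k\to0$ as $l\to\infty$. So $P_l(G)\le1-\kappa(y)$ for all large $l$ with $X_l\le y$.

But $P_l(G)\to1$ almost surely on $G$, while $\liminf X_l<\infty$ by Lemma 5. Therefore $P(G)=0$, and by Lemma 1 the number of discordant blocks is finite. The limit now follows from (9) and Lemma 3(i). ∎

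### 4.3. Small gains

PROOF OF THEOREM 1(a). We first show that $\sup X_k=\infty$ on $\Omega_0$. Fix $y>0$. Since $P(gJ>2y+1)>0$, Lemma 3 gives, on regular blocks with $0<X_k\le y$,
$$P_k(X_{k+1}>y)\ge\kappa(y)\,P_k(\text{discordant})-O(n^{-3}).$$
By Lemma 6, $\sum P_k(\text{discordant})=\infty$ on $\Omega_0$. So $X_k$ cannot remain below $y$.

Now start from a block $l$, and put
$$\Gamma_k=\prod_{i=l}^{k-1}(1+\rho_i/i),\qquad U_k=Z_k/\Gamma_k.$$
Stop $U_k$ at the first irregular block or when $|U_k-Z_l|>|Z_l|/2$. Before that time, $\Gamma_k\ge\kappa(k/l)^{1-gH}$, so $\sum1/(k\Gamma_k)\le K$.

By Lemma 2, the increments of $U_k$ have conditional mean $O(1/(k\Gamma_k))$ and conditional variance at most $K(1+|U_k|)/(k\Gamma_k)$. The stopped process is thus the sum of $Z_l$, a process of total variation at most $K$, and a martingale of variance at most $K(1+|Z_l|)$. It converges. By Kolmogorov's inequality, the second cause of stopping has probability at most $K/|Z_l|$. If the process is never stopped, $\Gamma_k/k^{1-gH}$ has a positive limit, so $k^{gH}\Delta_{\tau_k}$ has a finite nonzero limit.

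Let $G$ be the event that all blocks from $l_0$ on are regular but no such limit exists. We have shown that $P_l(G)\le K/|Z_l|$ for $l\ge l_0$. Since $P_l(G)\to1$ on $G$, the sequence $Z_l$ is almost surely bounded on $G$. So $P(G\cap\Omega_0)=0$. Within a late block, the gap changes by $\tilde O(1/n)=o(n^{-gH})$, which completes the proof. ∎

### 4.4. Intermediate gains

For $\beta\ge0$, the process (4) is constructed from independent unit exponentials $\Lambda_i$ and independent copies $J_i$ of $J$. Starting from $y$, it grows like $ye^{\beta t}$ until its next jump, with
$$\text{holding time }\int_0^{\Lambda_i}\frac{du}{y+\beta u},\qquad Q_i=y+\beta\Lambda_i,\qquad\text{new position }|Q_i-gJ_i|. \tag{13}$$
Here $Q_i$ is the position just before the jump. The $Q_i$ grow at most linearly in $i$, so the holding times have an infinite sum.

**Lemma 7.** *Let $gh\le1\le gH$. For large $n$, put $s=\ln n$, $l=\lceil\exp((\ln s)^2)\rceil$ and $t_n=\ln(n/(\mu l))$. On an enlarged probability space, there is a process $\zeta$ which, given $\mathcal F_l$ and $X_l>0$, is the process (4) started at $X_l$, and such that $n|\Delta_n|/\zeta(t_n)\to1$ in probability on $\Omega_0$.*

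PROOF. Let $\varepsilon=l^{-\delta/2}$, which is smaller than any power of $1/s$. Write $\approx$ for equality up to $O(\varepsilon s^K)$.

We first construct the $\Lambda_i$ and $J_i$. For $k\ge l$, let $\lambda_k=-\ln(1-P_k(\text{discordant}))$. With extra randomization, choose a unit exponential $e_k$, independent of the past, such that block $k$ is discordant exactly when $e_k\le\lambda_k$. Divide the blocks into stretches, each ending at a discordant block. If the $i$-th stretch is $l',\dots,k$, put
$$\Lambda_i=\lambda_{l'}+\dots+\lambda_{k-1}+e_k.$$
By lack of memory, this is a unit exponential given the history before the stretch.

Conditionally on the history before block $k$ and on its being discordant, choose $J_i$ with the law of $J$, maximally coupled to $N^*B^*$ and independent of $e_k$. If there is a last discordant block, complete both sequences with fresh independent variables. The $\Lambda_i$ and $J_i$ are then independent, and they define $\zeta$ through (13).

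By Lemmas 1, 5 and 6, apart from a subset of $\Omega_0$ of vanishing probability, all blocks $k\ge l$ with $\tau_k\le n$ are regular and short, and satisfy
$$s^{-3}\le X_k\le Ks^2.$$
On such blocks, Lemma 3 gives $\lambda_k=(X_k/k)(1+O(\varepsilon))$, so the $\lambda_k$ sum to at most $Ks^3$. Given discordance, the probability that the block is exceptional or that $J_i\ne N^*B^*$ is $O(\varepsilon)$. We may therefore also assume that at most $s^4$ of these blocks are discordant, that none has either defect, and that $\Lambda_i\le s$ for $i\le s^4+1$.

Consider the $i$-th stretch $l',\dots,k$, with $\tau_k\le n$. Put $y=X_{l'}$ and $v=\ln(k/l')$. By (9),
$$\Lambda_i\approx y\int_0^ve^{\beta t}\,dt.$$
Together with (9) and Lemma 3(iii), this gives
$$v\approx\int_0^{\Lambda_i}\frac{du}{y+\beta u},\qquad X_k\approx y+\beta\Lambda_i,\qquad X_{k+1}\approx|y+\beta\Lambda_i-gJ_i|.$$
These are the relations (13), up to small errors.

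The last expression is 1-Lipschitz in $y$, so the errors in the positions at most add up over the stretches. The holding time has Lipschitz constant $O(s^7)$ in $y\ge s^{-3}/2$. Hence the positions after the discordant blocks, and their times $\ln(k/l)$, match the jumps of $\zeta$ up to $\approx$. For the stretch unfinished at customer $n$, the elapsed part satisfies $y\int_0^ve^{\beta t}dt\le\Lambda_i+O(\varepsilon s^K)$. So the next jump of $\zeta$ comes no earlier than $t_n-O(\varepsilon s^K)$.

It follows that $\zeta(t_n-\sqrt\varepsilon)\le Ks^2$. The probability that this holds and $\zeta$ jumps within $\sqrt\varepsilon$ of $t_n$ tends to zero. Without such a jump, the block containing $n$ is quiet and both processes have made the same number of jumps. Then (9) and Lemma 3(i) show that their ratio tends to 1. ∎

PROOF OF THEOREM 1(b), (c) AND (d). In Lemma 7, $t_n\sim\ln n$. The events $\{X_l>0\}\in\mathcal F_l$ decrease to $\Omega_0$. By Lemmas 5 and 6, given $\Omega_0$ we have $(\ln s)^{-7}\le X_l\le(\ln s)^5$ with probability tending to 1. Theorem 3 of the appendix gives the limit law of $\zeta(t_n)$, uniformly over these starting points. Lemma 7 transfers it to $n|\Delta_n|$. ∎

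### 4.5. The probability of merging

PROOF OF THEOREM 2. The constants in (8) and in Lemmas 3 and 4 do not depend on $n_0$. In (8), let $u$ be the squared distance to the smallest interval containing $\theta^*$ and both starting values. Let $[a',b']\subset(a,b)$ contain that interval in its interior. Then
$$u(\theta_{\tau_k})+K\sum_{i\ge k}(n_0+i)^{-2}$$
is a nonnegative supermartingale that starts at $O(1/n_0)$. So with probability $1-O(1/n_0)$, both runs start every block in $[a',b']$.

Consider such a block, with $\Delta\ne0$. If $|\Delta|>n^{-\delta}$, then $\Delta_{n^+}=0$ requires a long block. Otherwise, take $x=\theta_n$. Lemma 3(i), and (11) with $r=n^{-\delta/2}$, give $P_k(\Delta_{n^+}=0)\le Kn^{-1-\delta/3}$. Summing over the blocks, $1-P(\Omega_0)=O(n_0^{-\delta/3})$. ∎

## 5. Example: an M/M/1 queue

In [10], $\xi$ is exponential and $c(\theta)=C_1/\theta$. Then $\theta^*=\sqrt{C_1}/(1+\sqrt{C_1})$, and
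$$H=\frac{2}{\theta^*(1-\theta^*)^3},\qquad h=(1-\theta^*)H .$$
The exponent equals 1 for $1\le gH\le1/(1-\theta^*)$, a range that widens with the load. Table 1 gives the constants for the three cost coefficients used in [10].

| $C_1$ | $\theta^*$ | $h$ | $H$ | Exponent for $g=1$ |
|---|---|---|---|---|
| 1/25 | 1/6 | 17.28 | 20.736 | 17.28 |
| 1 | 1/2 | 16 | 32 | 16 |
| 25 | 5/6 | 86.4 | 518.4 | 86.4 |

Table 1: Curvatures and exponents for the examples of [10].

Those experiments used $g=1$, so they fall under case (e). For $C_1=1$, two runs either merge or approach each other like $n^{-16}$, whereas the mean dynamics predict $n^{-32}$. In both cases, their busy periods eventually contain exactly the same customers. The gain that minimizes the asymptotic variance is $g=1/H$ (see [15]). This is the critical case (b), in which runs that do not merge never stop disagreeing.

## 6. Conclusion

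For a stable light-tailed M/G/1 queue, we have found the exact rate at which PA optimization forgets its starting value under common random numbers. Small gains respond to the true curvature of the objective, and large gains only to the curvature visible along a sample path. Between the two, occasional coalescences of busy periods hold the gap at the scale of one step.

The results are asymptotic. Since the natural time scale is $\ln n$, the limit laws may be approached slowly, especially at the critical gains. We have also treated only one parameter. With several, the two curvatures become matrices that need not commute, and we do not know what replaces the median.

## A. Appendix: the limit process

Let $gh\le1\le gH$, so that $0\le\beta\le gEJ$, and put $\sigma^2=g^2EJ^2$. Define
$$W(y)=y^{-1/2}+y^2\ \text{ if }gH>1,\qquad W(y)=y^{-1/2}+y^{1/2}\ \text{ if }gH=1.$$
Extend (3) to the critical cases by
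$$m(y)=P(gJ>y)\ \text{ if }gh=1,\qquad m(y)=\int_0^\infty P(gJ>t)\min(y,t)\,dt\ \text{ if }gH=1,$$
and let $\pi(dy)=m(y)\,dy/y$. We use three known results.

**R1** ([1, section VII.3]). A Harris recurrent chain has a $\sigma$-finite invariant measure that is unique up to a constant factor. It is the occupation measure of a regeneration cycle.

**R2** (Harris's theorem, see [9]). Let a kernel $\mathcal P$ satisfy $\mathcal PW\le\lambda W+K$ with $\lambda<1$. Suppose that, on each sublevel set of $W$, the laws $\mathcal P(y,\cdot)$ dominate a common nonzero measure. Then $\mathcal P^i(y,\cdot)$ is within $KW(y)e^{-\kappa i}$ of the unique invariant law, in total variation.

**R3** (a special case of [7, Theorem 6]). Let a renewal process have a nonarithmetic cycle law with tail asymptotic to $\kappa/t$. If $R_t$ is the time from $t$ to the next renewal, then $\ln R_t/\ln t$ converges in distribution to the uniform law on $(0,1)$.

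The next lemma identifies a special case of the invariant measures in [4, 16]. We verify it directly.

**Lemma 8.** *The measure $m(y)\,dy$ is invariant for the chain $Q_{i+1}=|Q_i-gJ_i|+\beta\Lambda_{i+1}$.*

PROOF. Let $\chi(v)=Ee^{ivgJ}$, $\psi(v)=\chi(v)-1-i\beta v$ and $\hat m(v)=\int_0^\infty e^{ivy}m(y)\,dy$. For $0<\beta<gEJ$, the definition of $\eta$ gives
$$\hat m(v)=\int_0^\infty P(gJ>t)\,\frac{e^{ivt}-e^{-\eta t}}{\eta^2+v^2}\,dt=\frac{\psi(v)}{iv(\eta^2+v^2)}.$$
For $\beta=0$, $\hat m=\psi/(iv)$. In both cases $\hat m\bar\psi$ is purely imaginary, that is,
$$\mathrm{Re}(\hat m\bar\chi)=\mathrm{Re}((1-i\beta v)\hat m).$$
The left side is the cosine transform of the image of $m$ under $y\mapsto|y-gJ|$. The right side is that of $m+\beta m'$, since $m(0)=0$ when $\beta>0$. So the image is $m+\beta m'$. Adding $\beta\Lambda$ divides its Fourier transform by $1-i\beta v$, which restores $m$.

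For $\beta=gEJ$, keep the law of $gJ$ fixed and let $\beta$ increase to that value. Then $\eta\to0$, and the kernel in (3) increases to $\min(y,t)$, so $m\le\sigma^2/2$ throughout. The transition density from $z$ to $y$ is at most $P(|z-gJ|<y)/\beta$, which is integrable in $z$. Invariance passes to the limit by dominated convergence. ∎

Direct calculation gives
$$\mathcal Ly^2=2(1-gH)y^2+\sigma^2y,\qquad \mathcal Ly^{-1/2}\le-\tfrac\beta2y^{-1/2}-y^{1/2}+Ky. \tag{14}$$
Here we used (10), which implies that $E|y-gJ|^{-3/5}$ is bounded in $y$. If $gH=1$, then for $p=\pm1/2$,
$$\mathcal Ly^p=\big(\tfrac12\sigma^2p(p-1)+o(1)\big)y^{p-1}\qquad\text{as }y\to\infty. \tag{15}$$
This follows from Taylor's formula on $\{gJ\le y/2\}$. By Hölder's inequality, the complementary event contributes less than any power of $1/y$. In every case, (14) and (15) yield a compact set $C\subset(0,\infty)$ such that
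$$\mathcal LW\le-\kappa/W+K1_C. \tag{16}$$

By A1, one-customer busy periods give $J$ a density that is bounded below on compact subsets of $(0,\infty)$. So, with a fixed positive probability, a jump from $[1,2]$ can be made to land uniformly on $[1,2]$, independently of the past. Call such a jump a *regeneration*, and let $R$ be the time of the first one. From now on, $P_y$ refers to the process started at $y$.

**Lemma 9.** *We have $P_y(R>t)\le KW(y)/\sqrt t$. The occupation measure of $\zeta$ over a regeneration cycle is a positive multiple of $\pi$.*

PROOF. From $C$, two quick jumps produce a regeneration within one time unit, with probability bounded below. So the mean time spent in $C$ before $R$ is bounded. Let $R'$ be the minimum of $R$, $t$ and the first time at which $W(\zeta)\ge\sqrt t$. By (16) and Dynkin's formula,
$$E_yW(\zeta(R'))+\kappa\,E_yR'/\sqrt t\le W(y)+K.$$
If $R>t$, then either $W(\zeta(R'))\ge\sqrt t$ or $R'=t$. This proves the bound.

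The chain $Q_i$ is therefore Harris recurrent. By R1 and Lemma 8, its cycle occupation measure is proportional to $m(y)\,dy$. By (13), the expected integral of $f(\zeta)$ over the $i$-th holding interval, given its starting point, equals the conditional expectation of $f(Q_i)/Q_i$. Summing over the cycle gives the second claim. ∎

In the critical cases, put $\phi(y)=y$ if $gH=1$, and $\phi(y)=1/y$ if $gh=1$.

**Lemma 10.** *In the critical cases, as $\phi(y)\to\infty$, $R/\phi(y)$ converges in distribution under $P_y$ to a variable $R^*$ with values in $(0,\infty)$. Moreover, $P_y(R\le t)\le Kt/\phi(y)$ for $t\ge1$.*

PROOF. If $gh=1$, the first jump occurs after an exponential time of rate $y$. Its landing point is tight in $(0,\infty)$ as $y\to0$. Both claims follow from Lemma 9, with $R^*$ exponential.

Now let $gH=1$ and fix $0<\varepsilon<1$. On the clock $du=\zeta\,dt$, and until it falls below $\varepsilon y$, the process $\zeta$ is a centered Lévy process with variance $\sigma^2$ per unit time. This fails only if a jump exceeds $\varepsilon y$, which has vanishing probability. By Donsker's theorem, the real time needed to fall below $\varepsilon y$, divided by $y$, converges in distribution to
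$$\int_0^{u_\varepsilon}\frac{du}{\omega(u)}.$$
Here $\omega$ is a Brownian motion with variance $\sigma^2$ started at 1, and $u_\varepsilon$ is its hitting time of $\varepsilon$. The position at that time lies in $[\varepsilon y/2,\varepsilon y]$ with probability tending to 1. From there, by Lemma 9, the time remaining until $R$ exceeds $\sqrt\varepsilon\,y$ with probability at most $K\varepsilon^{1/4}$. Letting $\varepsilon\to0$ gives a positive limit $R^*$, which is finite by Lemma 9.

For the last bound, we may take $y>4$. The function $f(z)=(z-y)^2$ satisfies $f(|z|)\le f(z)$, so $\mathcal Lf(z)\le\sigma^2z$. By Dynkin's formula, $\zeta$ leaves $(y/2,3y/2)$ before time $t$ with probability at most $6\sigma^2t/y$. ∎

**Theorem 3.** *The following limits in distribution hold as $t\to\infty$, uniformly over starting points with $W(y)\le t^{1/4}$. If $gh<1<gH$, then $\zeta(t)$ converges to $\pi$, normalized. In the critical cases, $\ln\phi(\zeta(t))/\ln t$ converges to the uniform law on $(0,1)$.*

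PROOF. In the first case, $\pi$ is finite, and it is invariant because it is proportional to the cycle occupation measure. By (14), $\mathcal LW\le-\kappa W+K$. Paths with exactly one jump give $\zeta(1)$ a density bounded below on $[1,2]$, uniformly over starting points in a compact set. So R2 applies to the time-one kernel. The distance to the invariant law is nonincreasing in $t$, which covers noninteger times.

In the critical cases, let $\bar F$ be the tail of the cycle length. By Lemma 9 and the Markov property, for $\lambda>1$,
$$\int_t^{\lambda t}\bar F(v)\,dv=\kappa_0\int P_y(t<R\le\lambda t)\,\pi(dy), \tag{17}$$
where $\kappa_0>0$ is a constant. The region $\phi<1$ contributes $O(t^{-1/2})$, because $W$ is $\pi$-integrable there.

On $\phi\ge1$, we have $W\le2\sqrt\phi$. The image of $\kappa_0\pi$ under $\phi$ has a density that is at most $K/z$ and is asymptotic to $\kappa_1/z$ as $z\to\infty$, with $\kappa_1>0$. Substitute $\phi(y)=tx$. By Lemmas 9 and 10, the probability in (17) is at most $K\min(\sqrt x,\lambda/x)$. By dominated convergence, (17) tends to
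$$\kappa_1\int_0^\infty P(1<xR^*\le\lambda)\,\frac{dx}x=\kappa_1\ln\lambda .$$
Since $\bar F$ is monotone, letting $\lambda\downarrow1$ gives $\bar F(t)\sim\kappa_1/t$.

The cycle law is continuous, and $P_y(R>t/2)\to0$ uniformly over our starting points. So by R3, $\ln R_t/\ln t$ is asymptotically uniform on $(0,1)$.

It remains to compare $R_t$ with $\phi(\zeta(t))$. Write $W=\sqrt\phi+W_0$. By (14) and (15), $\mathcal LW_0\le-\kappa W_0+K$, so $E_yW_0(\zeta(t))$ stays bounded. For each fixed $z$, Lemma 9 then gives
$$P_y(R_t>v,\ \phi(\zeta(t))\le z)\le K(1+\sqrt z)/\sqrt v.$$
Since $R_t\to\infty$ in probability, so does $\phi(\zeta(t))$. By Lemma 10 and the Markov property at time $t$, $\ln R_t-\ln\phi(\zeta(t))$ is tight. Dividing by $\ln t$ completes the proof. ∎
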